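\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\op}{\langle\!\langle}
\newcommand{\cl}{\rangle\!\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\nl}{\ensuremath{\mathsf{nL}^\star}}
\newcommand{\rnl}{\ensuremath{\mathsf{rnL}^\star}}

\title{On Learning Nominal Automata with Binders up to Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Tuosto learn nominal regular languages with binders from a teacher who also recognises prefixes of the target language. Their bounds are polynomial in the number $s$ of states of the minimal automaton, which keeps apart states that differ only by a renaming.

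We show that the same answers suffice to learn in time polynomial in the number $m$ of states of a smallest \emph{sorted} automaton, whose transitions may permute and discard registers. Always $m\le s$, and $s$ can be $2^{\Omega(m\log m)}$. Our algorithm returns a smallest sorted automaton after at most $m$ equivalence queries, and it does not need scopes to be nested. We give a matching lower bound for the leading term of its membership queries. We also show that exponential time is needed if either the prefix answers or sortedness are dropped.
\end{abstract}

\section{Introduction}

This paper is about learning models of systems that allocate, use and release resources. A resource is represented by a \emph{name}, and its allocation and release by the brackets $\op$ and $\cl$ of a \emph{binder}. Kurz, Suzuki and Tuosto developed regular expressions and automata for such words~\cite{KST1}. Xiao and Tuosto~\cite{XT} adapted Angluin's algorithm~\cite{Ang87} to these automata. In their algorithm \nl{}, a membership query has a third possible answer $P$, which says that the word is not in the language but can be completed to one that is. They introduce this answer as an optimisation. We show that it makes a far more succinct kind of automaton learnable in polynomial time.

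\paragraph{Nominal languages and learning}
Consider a server that opens $n$ sessions and keeps them in a queue. The operation $\la$ swaps the first two sessions, and $\lb$ moves the first session to the back. In the end the server reports the queue and closes all sessions. Its traces form the language
\[
  R_n=\{\,\op^{\,n}\; w\;\sigma_w\;\cl^{\,n}\mid w\in\{\la,\lb\}^*\,\},
\]
where the $i$-th bracket allocates the name $i$ and $\sigma_w$ is the list obtained from $1\,2\cdots n$ by performing $w$. The automata of~\cite{XT} address a name by the level of its binder. They must therefore store the queue in the state, and need $n!$ states for $R_n$. If transitions may rearrange registers, as in history-dependent automata~\cite{Pis} or in~\cite{KST2}, then $3n+1$ states suffice. The difficulty is to learn the small automaton. The learner sees neither which names are stored nor which of the $n!$ renamings relates two histories.

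Existing approaches do not avoid this cost. The learners for session automata~\cite{BHLM} and for bar automata~\cite{SKMW,FMRU} construct classical automata over a finite set of names, and such automata are superexponentially large for $R_n$ (Proposition~\ref{prop:size}). Orbit-finite automata do identify states up to renaming, and they can be learned from ordinary two-valued answers~\cite{MSSKS}. However, the query bounds of~\cite{MSSKS,Zhou} and the recent one of Fujinami~\cite{Fuj} are exponential or factorial in the number of registers. The register automata learners of~\cite{CHJS,Dierl,FJST} also use two-valued answers. They reduce the number of tests by restricting the names tried in a suffix, but we know of no bound for them that is polynomial in the number of registers.

Balachander, Filiot, Gentilini and Tzevelekos~\cite{BFGT} do obtain polynomial time. They assume a globally fixed permutation policy and a \emph{memorability} oracle, which reveals the names that must be stored. The answer $P$ cannot simulate that oracle efficiently. Indeed, suppose that the target is $\op\{\la,\lb\}^\ell\cl$, possibly with one more word $\op z\,1\cl$ where $z\in\{\la,\lb\}^\ell$. Then it takes $2^\ell$ three-valued queries to find out whether the name $1$ must be stored.

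We borrow several techniques. Discrimination trees are due to Kearns and Vazirani~\cite{KV}, and binary search on counterexamples to Rivest and Schapire~\cite{RS}. Our consistency condition is a form of the register consistency of~\cite{CHJS}. Suffixes written in terms of registers already discovered appear in~\cite{FJST}, which is the closest work to ours in this respect. Using outputs to detect stored values is familiar from register Mealy machines~\cite{HISBJ} and machines with timers~\cite{BGPSV}. Over finite alphabets, information on viable continuations is exploited in~\cite{BHK,KJR}.

\paragraph{Main contributions}
We call an automaton \emph{sorted} if each state knows the relative age of the names that it can read \emph{next}. Nothing is required of its other registers, and each transition may apply its own renaming. The automata of~\cite{XT} are sorted, and so is the small automaton for $R_n$.

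Our main result is Theorem~\ref{thm:main}: a smallest sorted automaton can be learned in polynomial time. Let $k$ be the number of letters, $n\ge1$ the nesting depth, and $b$ a bound on the length of counterexamples. For the languages of~\cite{XT} the bounds compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & equivalence queries & membership queries\\\hline
\nl{}~\cite{XT} & $O(s)$ & $O((k+n)\,b\,s^2)$\\
\cite{RS}, applied to canonical words & $O(s)$ & $O((k+n)s^2+s\log b)$\\
this paper & $m$ & $O(n(k+n)m^2+nm\log b)$
\end{tabular}
\end{center}
On $R_n$ our algorithm asks $O(n^3+n^2\log b)$ queries, while the other two build $n!$ states. The theorem also covers languages whose scopes overlap or are never closed.

The proof rests on two facts. First, the answer $P$ exposes the names that can be read next, and sortedness lets the learner number them in a way that depends only on the state of the target. So the learner never searches for a renaming. Second, a counterexample always yields a new state, even when its apparent cause is a missing register.

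Section~\ref{sec:lower} shows that the term $n(k+n)m^2$ is optimal for learners with $m$ equivalence queries, and that neither the answer $P$ nor sortedness can be dropped.

\section{Background}

We recall words with binders, their automata, and the learning model. Throughout, $[d]=\{1,\dots,d\}$, and a tuple of length $d$ is a function on $[d]$.

\subsection{Nominal Languages}

Fix an alphabet $\Sigma$ of $k$ letters and let $\Gamma=\Sigma\cup\{\op,\cl\}$. \emph{Names} are positive integers. A \emph{word} is a finite sequence of names and symbols of $\Gamma$ in which every occurrence of a name $i$ is preceded by at least $i$ occurrences of $\op$. The $i$-th occurrence of $\op$ \emph{allocates} $i$, so smaller names are older. We write $\nu(w)$ for the number of occurrences of $\op$ in $w$.

A word is \emph{nested} if its brackets are balanced and every occurrence of a name $i$ lies between the $i$-th $\op$ and the matching $\cl$. Prefixes of nested words are \emph{legal}. A language is \emph{nested} if all its words are, and its \emph{depth} is the largest number of brackets open at one time in any of its words.

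Nested words are the closed nominal words of~\cite{KST1,XT} up to alpha-conversion. The canonical words of~\cite{XT} number a name by the level of its binder, and a single pass converts either numbering into the other. Words that are not nested can describe further behaviours, such as the sliding window $\op\,\op\,1\,\op\,2\,\op\,3\cdots$.

\subsection{Nominal Automata}

We use deterministic history-dependent automata in the following form.

\begin{definition}[Automata]\label{def:aut}
An \emph{automaton} $M=(Q,q_0,F,\delta)$ has a finite set $Q$ of states, an initial state $q_0$ and a set $F$ of final states. Each state $q$ has a number $\|q\|$ of registers, and $\|q_0\|=0$. The partial function $\delta$ maps a state $q$ and a \emph{label} $\lambda\in\Gamma\cup[\|q\|]$ to a pair $(q',\rho)$. Here $\rho$ is an injection from $[\|q'\|]$ to $[\|q\|+1]$ if $\lambda=\op$, and to $[\|q\|]$ otherwise. Register $i$ of $q$ is \emph{readable} if $\delta(q,i)$ is defined.
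\end{definition}

After reading a word $w$, the automaton is in a \emph{configuration} $(q,\bar z)$, where $\bar z$ is a tuple of $\|q\|$ distinct names in $[\nu(w)]$. It starts in $(q_0,())$. Let $\alpha$ be the next symbol. The \emph{label of $\alpha$ at $\bar z$} is $\alpha$ if $\alpha\in\Gamma$, and is $i$ if $\alpha=z_i$. Write $\bar z^{\alpha}$ for $\bar z$ followed by $\nu(w)+1$ if $\alpha=\op$, and for $\bar z$ otherwise. If $\alpha$ has label $\lambda$ and $\delta(q,\lambda)=(q',\rho)$, the next configuration is $(q',\bar z^\alpha\circ\rho)$. If the label or the transition is undefined, there is no run on $w\alpha$. The language $\lang(M)$ consists of the words whose run ends in $F$.

Every path of transitions from the state of a configuration is followed by exactly one sequence of symbols. We shall often use that
\begin{equation}\label{eq:enter}
\text{a name can enter the registers only when it is allocated.}
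\end{equation}
An automaton is \emph{trim} if every state lies on a path from $q_0$ to $F$. In a trim automaton with $m$ states we have $\|q\|\le m-1$, since a transition adds at most one register.

The deterministic automata of~\cite{XT} are the following special case. The symbol $\op$ appends the new name to the registers, $\cl$ discards the last register, other transitions leave the registers unchanged, and final states have no registers. We call these automata \emph{layered} and their languages \emph{nominal regular}.

\subsection{The Algorithm \nl}

Let $L$ be the target language. A word is \emph{live} if it is a prefix of a word of $L$. A \emph{membership query} on $w$ returns
\[
T(w)=\begin{cases}1&\text{if }w\in L,\\ P&\text{if $w$ is live and }w\notin L,\\ 0&\text{otherwise.}\end{cases}
\]
An \emph{equivalence query} on a hypothesis $H$ returns ``yes'' if $\lang(H)=L$. Otherwise it returns an arbitrary \emph{counterexample}, that is, a word in exactly one of the two languages. Learning ends with the answer ``yes''. We let $b\ge2$ bound the length of the teacher's counterexamples. We assume $L\neq\emptyset$, which the query $T(\eps)$ decides.

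Suppose that $L$ has depth $n$ and that its minimal layered automaton has $s$ states. The main result of~\cite{XT} states that \nl{} learns $L$ with at most $s-1$ counterexamples and $O((k+n)bs^2)$ membership queries. We use this result only for comparison.

\section{Nominal Learning up to Renaming}

In this section we define sorted automata and the learner's data structure, and we show how a faulty hypothesis is turned into a new state.

\subsection{Preliminaries}

\begin{definition}[Sorted automata]
An automaton is \emph{sorted} if $z_i<z_j$ holds for every reachable configuration $(q,\bar z)$ and all readable registers $i<j$ of $q$. We write $m(L)$ for the least number of states of a sorted automaton for $L$.
\end{definition}

An automaton is sorted if all its maps $\rho$ are increasing. It is also sorted, whatever these maps are, if no state has two readable registers. Trimming preserves sortedness.

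\begin{proposition}\label{prop:size}\leavevmode
\begin{enumerate}
\item If $L$ has a layered automaton with $s$ states, then $m(L)\le s$.
\item Every automaton is equivalent to a sorted one.
\item For $n\ge2$, the language $R_n$ is nominal regular and $m(R_n)\le 3n+1$. Every layered automaton for $R_n$ has at least $n!$ states. Every classical nondeterministic automaton that reads explicitly named binders and accepts $R_n$ up to alpha-conversion has at least $\sqrt{n!}$ states.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The maps of a layered automaton are increasing.

(2) Keep the stored names in increasing order, and record in the state the permutation that restores their original order. It can be updated because a new name is larger than all stored names.

(3) A layered automaton can keep the queue in its state. For a sorted automaton, take a path of $3n$ transitions: $n$ allocations, then $n$ transitions that read and discard the first register, then $n$ closing brackets. At the state reached by the allocations, add loops on $\la$ and $\lb$ that permute the registers. No state has two readable registers.

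The two operations generate all permutations, so choose a word $w$ for each of the $n!$ lists. The prefixes $\op^{\,n}w$ have different accepted continuations. In a layered automaton they leave the same register contents, so they reach different states. In a nondeterministic automaton, fix an accepting run on a representative of each $\op^{\,n}w\sigma_w\cl^{\,n}$, and note the states before and after $w$. If two chosen words $w\ne w'$ gave the same pair, a representative of $\op^{\,n}w'\sigma_w\cl^{\,n}\notin R_n$ would be accepted.
\end{proof}

Until the end of Section~\ref{sec:alg}, fix a trim sorted automaton $M$ for $L$, with $m$ states and $t$ transitions. It is used only in the analysis. Since $M$ is trim, a word is live exactly when $M$ has a run on it.

A \emph{pattern of arity $d$} is a sequence $v$ of symbols of $\Gamma$ and variables $X_1,\dots,X_d,Y_1,Y_2,\dots$ in which $Y_j$ is preceded by at least $j$ occurrences of $\op$. Let $u$ be a word and $\bar x$ a tuple of $d$ distinct names in $[\nu(u)]$. The word $u\cdot v[\bar x]$ is $u$ followed by $v$, with $X_i$ replaced by $x_i$ and $Y_j$ by $\nu(u)+j$. Conversely, a word $uw$ equals $u\cdot v[\bar x]$ for some pattern $v$ exactly when every name of $[\nu(u)]$ that occurs in $w$ lies in $\bar x$. This pattern is then unique.

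\begin{definition}[Tests]
Let $u$ be live, and let $\bar x$ and $v$ be as above. The \emph{test $v$ on $(u,\bar x)$} forms the word $w=u\cdot v[\bar x]$ and determines all names $y_1<\dots<y_e$ in $[\nu(u)]$ for which $wy_j$ is live. Those that are not in $\bar x$ are \emph{discovered} by the test. Appending them to $\bar x$ in increasing order gives the \emph{extended tuple} $\bar x^+$. The \emph{outcome} of the test is
\[
  \bigl(T(w),\,(p_1,\dots,p_e)\bigr),\qquad\text{where $p_j$ is the position of $y_j$ in $\bar x^+$.}
\]
\end{definition}

The outcome and the arity of $v$ determine how many names are discovered. The outcome mentions positions only, which gives the following invariance.

\begin{lemma}\label{lem:inv}
Let $u$ and $u'$ lead $M$ to configurations $(q,\bar z)$ and $(q,\bar z')$ with the same state. Let $\bar x=\bar z\circ\tau$ and $\bar x'=\bar z'\circ\tau$ for an injection $\tau$. Then every test has the same outcome on $(u,\bar x)$ and on $(u',\bar x')$. The extended tuples are $\bar z\circ\tau^+$ and $\bar z'\circ\tau^+$ for a common injection $\tau^+$.
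\end{lemma}

\begin{proof}
Let $v$ be the pattern. Let $\pi$ send $z_i$ to $z'_i$ and $\nu(u)+j$ to $\nu(u')+j$ for $j\ge1$. It is injective, and it maps the instance of $v$ after $u$ to the instance after $u'$. By induction along $v$, the two runs take the same transitions and their registers are related by $\pi$. If both runs block, both outcomes are $(0,())$.

Otherwise the runs end in the same state, so the values of $T$ agree. On each side, the names that keep the word live are the contents of the readable registers. By sortedness, listing them by register lists them in increasing order on \emph{both} sides. By~\eqref{eq:enter}, such a register holds a name of $[\nu(u)]$ exactly when it holds some $z_i$, and then it holds $z'_i$ on the other side. So the lists of the two tests consist of entries of $\bar z$ and $\bar z'$ and satisfy $y'_j=\pi(y_j)$. Since $\bar x'=\pi(\bar x)$, both claims follow.
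\end{proof}

\subsection{Nominal discrimination trees}

\begin{definition}[Trees]
A \emph{discrimination tree} is a finite rooted tree with patterns at the inner nodes and live words, called \emph{access words}, at the leaves. The root is an inner node with the empty pattern. The edges leaving a node carry distinct outcomes.

To \emph{sift} a live word $u$, start at the root with $\bar x=()$. At an inner node, perform its test on $(u,\bar x)$, replace $\bar x$ by $\bar x^+$, and follow the edge with the observed outcome, if there is one. If a leaf is reached, $[u]$ denotes its access word and $\reg(u)$ the final tuple.

The length of $\bar x$ at a node is determined by the path to it, and we require it to be the arity of the node's pattern. We also require that the set $S$ of access words is prefix-closed and that every access word sifts to its own leaf.
\end{definition}

An \emph{extension} is a live word $u\alpha$, where $u\in S$ and $\alpha$ is one symbol. The test at the root ensures that
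\begin{equation}\label{eq:root}
\text{$\reg(u)$ begins with all names $y$ such that $uy$ is live, in increasing order.}
\end{equation}

\begin{lemma}\label{lem:size}
There are at most $m$ access words and at most $t$ extensions. All of them have length at most $m$, and every tuple $\reg(u)$ has length at most $m-1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:inv} at each step of sifting. Two words that reach the same state of $M$ follow the same path in the tree, and their tuples consist of register contents of $M$. This bounds the tuples. It also shows that distinct access words reach distinct states, so distinct extensions end with distinct transitions. The bound on lengths holds because $S$ is prefix-closed.
\end{proof}

\begin{definition}[Closed and consistent trees]
A tree is \emph{closed} if every extension sifts to a leaf. A closed tree is \emph{consistent} if, for every extension $u\alpha$, all entries of $\reg(u\alpha)$ occur in $\reg(u)^\alpha$. A pattern $v$ \emph{separates} an extension $u\alpha$ with $[u\alpha]=u'$ if the test $v$ has different outcomes on $(u\alpha,\reg(u\alpha))$ and on $(u',\reg(u'))$.
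\end{definition}

The learner changes the tree by three operations, each of which preserves the requirements on discrimination trees.

\medskip\noindent\textsc{Close}. If the sifting of an extension stops for lack of an edge, add this edge and a leaf with the extension as its access word.

\medskip\noindent\textsc{Split}. If $v$ separates $u\alpha$, replace the leaf of $u'=[u\alpha]$ by an inner node with pattern $v$. Give it two leaves, $u'$ and $u\alpha$, under their respective outcomes.

\medskip\noindent\textsc{Store}. Suppose that the tree is closed and $u\alpha$ violates consistency. Consider the first node at which the sifting of $u\alpha$ discovers a name $y$ outside $\reg(u)^\alpha$. Let $v'$ be its pattern and $\bar x'$ the tuple on arrival. All entries of $\bar x'$ lie in $\reg(u)^\alpha$, and if $\alpha$ is a name then it lies in $\reg(u)$ by~\eqref{eq:root}. Hence
\[
  u\alpha\cdot v'[\bar x']=u\cdot v[\reg(u)]
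\]
for a pattern $v$ of length $|v'|+1$. The name $y$ is not allocated by $\alpha$, so $y\le\nu(u)$, and the test $v$ on $(u,\reg(u))$ discovers $y$. Replace the leaf of $u$ by an inner node with pattern $v$ and the single leaf $u$, under the outcome of this test. This strictly lengthens $\reg(u)$.

\subsection{From trees to nominal automata}

\begin{definition}
The automaton $H$ of a closed and consistent tree has the states $S$, with $\|u\|=|\reg(u)|$. Its initial state is $\eps$ and its final states are those in $L$. For each extension $u\alpha$ it has the transition $\delta(u,\lambda)=([u\alpha],\rho)$, where $\lambda$ is the label of $\alpha$ at $\reg(u)$ and
\[
  \reg(u\alpha)=\reg(u)^\alpha\circ\rho .
\]
\end{definition}

The label exists by~\eqref{eq:root}. The map $\rho$ exists by consistency. It is unique and injective because both tuples have distinct entries.

We use the following notation for a run of $H$ on a word $w=c_1\cdots c_\ell$. Let $w_i=c_1\cdots c_i$, and let $(u_i,\bar z_i)$ be the configuration after $w_i$. Let $\pi_i$ be the injective map that fixes $\Gamma$, sends $\bar z_i$ entrywise to $\reg(u_i)$, and sends $\nu(w_i)+j$ to $\nu(u_i)+j$ for $j\ge1$. Note that $\pi_0$ is the identity. For $i<\ell$, put $\alpha_i=\pi_i(c_{i+1})$ and $e_i=u_i\alpha_i$.

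\begin{lemma}\label{lem:shift}
The word $e_i$ is an extension, $[e_i]=u_{i+1}$, and $\pi_i(\bar z_{i+1})=\reg(e_i)$. For all patterns $v,v'$,
\[
 w_i\cdot v[\bar z_i]=w_{i+1}\cdot v'[\bar z_{i+1}]
 \quad\Longrightarrow\quad
 u_i\cdot v[\reg(u_i)]=e_i\cdot v'[\reg(e_i)] .
\]
\end{lemma}

\begin{proof}
The label of $\alpha_i$ at $\reg(u_i)$ is the label of $c_{i+1}$ at $\bar z_i$. So the transition $(u_{i+1},\rho)$ taken by the run is the one defined by $e_i$, and
\[
\pi_i(\bar z_{i+1})=\pi_i(\bar z_i^{\,c_{i+1}}\circ\rho)=\reg(u_i)^{\alpha_i}\circ\rho=\reg(e_i).
\]
Also $\pi_i(\nu(w_{i+1})+j)=\nu(e_i)+j$ for $j\ge1$. The implication follows by applying $\pi_i$ to the part of both sides that comes after $w_i$.
\end{proof}

\begin{lemma}\label{lem:cex}
Given a counterexample $c$ for $H$, one can find an extension and a pattern of length at most $|c|$ that separates it. This takes polynomial time and $O(\log(|c|+2))$ tests on access words.
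\end{lemma}

\begin{proof}
Let $w=c_1\cdots c_\ell$ be the longest prefix of $c$ on which $H$ has a run. If $w=c$, put $c'=c$. Otherwise put $c'=wc_{\ell+1}$. In this second case $H$ rejects $c$, so $c\in L$ and $c'$ is live.

Call a position $i\in\{0,\dots,\ell\}$ \emph{covered} if $c'=w_i\cdot v_i[\bar z_i]$ for some pattern $v_i$. By~\eqref{eq:enter}, the word $w$ always has such a form. So if $i$ is not covered, then $c'=wy$ for a name $y\le\nu(w_i)$ outside $\bar z_i$. In that case define $v_i$ by $w=w_i\cdot v_i[\bar z_i]$. Position $0$ is covered. By~\eqref{eq:enter}, the positions after an uncovered one are uncovered.

Call $i$ \emph{good} if either
\begin{itemize}
\item $i$ is covered and $T(u_i\cdot v_i[\reg(u_i)])=T(c')$, or
\item $i$ is not covered and the test $v_i$ on $(u_i,\reg(u_i))$ discovers a name.
\end{itemize}
One test decides whether $i$ is good, and $0$ is good.

We check that $\ell$ is not good. If $c'=w$, then $\ell$ is covered and $v_\ell$ is empty. We have $T(u_\ell)=1$ exactly when $H$ accepts $c$, that is, when $T(c)\neq1$. If $c'\ne w$ and $\ell$ is covered, then $c_{\ell+1}$ has a label for which $u_\ell$ has no transition. Hence $u_\ell\cdot v_\ell[\reg(u_\ell)]$ is not live, whereas $c'$ is. If $\ell$ is not covered, then $v_\ell$ is empty and discovers nothing, by~\eqref{eq:root}.

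Binary search therefore finds a good position $i$ such that $i+1$ is not good. We claim that $v_{i+1}$ separates $e_i$. Put $g=e_i\cdot v_{i+1}[\reg(e_i)]$. There are three cases.

\emph{Both positions are covered.} By Lemma~\ref{lem:shift}, $g=u_i\cdot v_i[\reg(u_i)]$. Hence
\[T(g)=T(c')\neq T(u_{i+1}\cdot v_{i+1}[\reg(u_{i+1})]).\]

\emph{Neither position is covered.} Again $g=u_i\cdot v_i[\reg(u_i)]$. As $i$ is good, $gy'$ is live for some $y'\le\nu(u_i)$ outside $\reg(u_i)$. By consistency, $y'$ is outside $\reg(e_i)$. So the test $v_{i+1}$ discovers a name on $e_i$. It discovers none on $u_{i+1}$, since $i+1$ is not good.

\emph{Only $i$ is covered.} Now $c'=wy$, where $y\le\nu(w_{i+1})$ lies in the domain of $\pi_i$ but not in $\bar z_{i+1}$. Put $y'=\pi_i(y)$. Then $y'\le\nu(e_i)$, and $y'$ is outside $\pi_i(\bar z_{i+1})=\reg(e_i)$ by injectivity. Lemma~\ref{lem:shift}, applied to $v_i$ without its last symbol, gives $gy'=u_i\cdot v_i[\reg(u_i)]$. This word is live because $i$ is good and $c'$ is live. Once more, $v_{i+1}$ discovers a name on $e_i$ and none on $u_{i+1}$.
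\end{proof}

The automaton $H$ need not be sorted, and it may accept words that are not nested even when $L$ is nested. The learner can deal with both defects without an equivalence query.

\begin{lemma}\label{lem:sorted}
One can decide in polynomial time whether $H$ is sorted. If it is not, one can find an extension and a pattern of length at most $m^3$ that separates it, in polynomial time and with $O(\log(m+1))$ membership queries.
\end{lemma}

\begin{proof}
Consider the graph whose vertices are the states of $H$ together with a list of at most two marked registers. An edge follows a transition that keeps the marked names, and moves the marks accordingly. A transition that stores a new name may also append its register to the list. Then $(u,(p,p'))$ is reachable from $(\eps,())$ exactly when some reachable configuration $(u,\bar z)$ has $z_p<z_{p'}$. There are at most $m^3$ vertices. Hence a graph search either confirms that $H$ is sorted or returns a word $w$ of length $\ell<m^3$ after which two readable registers $p<p'$ hold names $y>y'$.

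Since $H$ has runs on $wy$ and $wy'$, for each $i\le\ell$ there are a pattern $v_i$ and variables $Z_i,Z'_i$ with
\[
 wy=w_i\cdot(v_iZ_i)[\bar z_i],\qquad wy'=w_i\cdot(v_iZ'_i)[\bar z_i].
\]
Put $g_i=u_i\cdot v_i[\reg(u_i)]$. Call $i$ \emph{ordered} if $g_i\pi_i(y)$ and $g_i\pi_i(y')$ are live and $\pi_i(y)<\pi_i(y')$. Position $0$ is not ordered, and position $\ell$ is ordered by~\eqref{eq:root}. Binary search finds an $i$ such that $i+1$ is ordered and $i$ is not.

By Lemma~\ref{lem:shift}, the instances of $v_{i+1}Z_{i+1}$ and $v_{i+1}Z'_{i+1}$ at $(e_i,\reg(e_i))$ are $g_i\pi_i(y)$ and $g_i\pi_i(y')$. If one of them is not live, the corresponding pattern separates $e_i$. Otherwise the values of $Z_{i+1}$ and $Z'_{i+1}$ come in opposite orders at $e_i$ and at $u_{i+1}$. The order between a variable $Y_j$ and any other variable is the same in all instances. So the two variables are $X_j$ and $X_{j'}$ for some $j\neq j'$. The outcomes of $v_{i+1}$ on $e_i$ and on $u_{i+1}$ both list $j$ and $j'$, in opposite orders. Thus $v_{i+1}$ separates $e_i$.
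\end{proof}

\begin{lemma}\label{lem:nested}
In polynomial time and without queries, one can either confirm that $\lang(H)$ is nested or find a word of length $O(m^3)$ in $\lang(H)$ that is not nested.
\end{lemma}

\begin{proof}
We may assume $\lang(H)\ne\emptyset$ and work with the trim part of $H$. The \emph{height} of a path is its number of labels $\op$ minus its number of labels $\cl$. For each state $u$, fix a shortest path from $\eps$ to $u$, of height $d(u)$ say, and a shortest path from $u$ to a final state. These paths give an accepted word of length less than $2m$ through each state and through each transition. If one of these words is not nested, return it.

Otherwise $0\le d(u)<m$ for all $u$, and the chosen path leaving $u$ has height $-d(u)$. So $d$ vanishes on final states, and every transition from $u$ to $u'$ has height $d(u')-d(u)$. All accepted words therefore have balanced brackets.

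It remains to check whether a name can be read outside its scope. Follow one marked name as in Lemma~\ref{lem:sorted}. Record also its \emph{level}, which is the height just after its allocation, and replace the level by ``closed'' once the height falls below it. This graph has $O(m^3)$ vertices. Search for a path that reads the marked name when it is closed. If there is one, complete it to a final state and return its word. Otherwise $\lang(H)$ is nested.
\end{proof}

\section{The \rnl{} Algorithm}\label{sec:alg}

Figure~\ref{fig:alg} shows the learner, which we call \rnl{}, for \nl{} with renaming. It is given only $\Sigma$. When $L$ is promised to be nested, as in~\cite{XT}, it can run in \emph{nested mode}. It then sets $T(w)=0$ for every word $w$ that is not legal, without asking the teacher.

\begin{figure}[ht]
\begin{algorithmic}[1]
\State Perform the empty test on $\eps$. Start with the root and the single leaf $\eps$.
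\Loop
  \While{the tree is not closed or not consistent}
    \State apply \textsc{Close} if the tree is not closed, and \textsc{Store} otherwise
  \EndWhile
  \State build the automaton $H$ of the tree
  \If{$H$ is not sorted}
    \State \textsc{Split}, using Lemma~\ref{lem:sorted}
  \ElsIf{in nested mode, Lemma~\ref{lem:nested} finds a word $c\in\lang(H)$ that is not nested}
    \State \textsc{Split}, using Lemma~\ref{lem:cex} on $c$
  \ElsIf{the equivalence query on $H$ returns a counterexample $c$}
    \State \textsc{Split}, using Lemma~\ref{lem:cex} on $c$
  \Else
    \State \Return $H$
  \EndIf
\EndLoop
\end{algorithmic}
\caption{The learner \rnl. Results of tests are kept, so that sifting resumes where it stopped.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Let $L$ be accepted by a trim sorted automaton with $m$ states and $t$ transitions. Let $n$ be the depth of $L$ in nested mode, and let $n=m$ otherwise. Then \rnl{} returns a sorted automaton for $L$ with exactly $m(L)$ states. It asks at most $m$ equivalence queries and
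\[
  O\bigl(km+(n+1)\,m\,(t+\log b)\bigr)
\]
membership queries, and it runs in time polynomial in $k$, $m$ and $b$. Every submitted hypothesis is sorted and has at most $m$ states. In nested mode its language is nested.
\end{theorem}

\begin{proof}
\emph{Termination and correctness.} In nested mode, an accepted word that is not nested is a counterexample. So Lemmas~\ref{lem:cex} and~\ref{lem:sorted} provide a \textsc{Split} in every round that does not return. Each \textsc{Close} and each \textsc{Split} adds an access word. By Lemma~\ref{lem:size} they occur at most $m-1$ times in total. Each \textsc{Store} lengthens the tuple of an access word, and no operation shortens one. So \textsc{Store} occurs at most $m(m-1)$ times.

Hence the algorithm returns after at most $m$ equivalence queries, the last of which certifies $\lang(H)=L$. The claims on hypotheses follow from Lemma~\ref{lem:size} and the checks that precede each query. The algorithm does not depend on the choice of $M$. Taking for $M$ a smallest sorted automaton shows that the result has at most $m(L)$ states. Being sorted, it has exactly $m(L)$.

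\emph{The cost of a test.} Every test is performed on an access word or an extension $u$. It needs one query, plus one for each name in $[\nu(u)]$, and $\nu(u)\le m$ by Lemma~\ref{lem:size}. In nested mode, only the names whose scope is open at the end of $u$ can give a legal word. Since $u$ is live, there are at most $n$ of them. In both modes a test thus costs at most $n+1$ queries.

\emph{The number of tests.} The tree changes only by gaining edges and by growing at its leaves. So the tests used in sifting a word, over the whole execution, are those on its path in the final tree. That tree has at most $m$ leaves, so the path contains at most $m-1$ nodes with two or more children. A node with one child, other than the root, was created by \textsc{Store}, and its only outcome lengthens the tuple. By Lemma~\ref{lem:size}, the path contains at most $m-1$ such nodes. Counting the root, each word undergoes at most $2m-1$ tests. The words sifted are $\eps$ and at most $t$ extensions.

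\emph{The total.} The extensions by a name are found by the test at the root. Those by a symbol of $\Gamma$ take $k+2$ queries per access word. There are fewer than $m$ binary searches, on words of length at most $b+O(m^3)$. The number of membership queries is therefore at most
\[
  (k+2)m+(n+1)(t+1)(2m-1)+O\bigl((n+1)\,m\log(b+m)\bigr).
\]
As $t\ge m-1$, this is within the stated bound.

\emph{Time.} A pattern introduced by \textsc{Split} has length at most $b+O(m^3)$. Each of the fewer than $m^2$ patterns introduced by \textsc{Store} is one symbol longer than an earlier pattern. So all objects have polynomial size, and each step takes polynomial time.
\end{proof}

\begin{corollary}\label{cor:nested}
Let $L$ be a nominal regular language of depth $n\ge1$ whose minimal layered automaton has $s$ states, and let $m=m(L)\le s$. In nested mode, \rnl{} learns $L$ in time polynomial in $k$, $m$ and $b$, with at most $m-1$ counterexamples and $O(n(k+n)m^2+nm\log b)$ membership queries.
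\end{corollary}

\begin{proof}
In a trim automaton for $L$, readable registers hold distinct names whose scopes are open. So $t\le(k+n+2)m$, and Theorem~\ref{thm:main} applies.
\end{proof}

The algorithm \nl{} obtains the depth from counterexamples, so its runs have $b\ge n$. In that range the bound of Corollary~\ref{cor:nested} is $O((k+n)bm^2)$, which is the bound of~\cite{XT} with $m$ in place of $s$. When $m$ is close to $s$, the algorithm of~\cite{RS} has a bound that is smaller by at most a factor $O(n)$. Alternating between the two learners achieves the better of the two total query counts up to a factor $2$.

\paragraph{Remark.}
The query bounds also hold for a teacher who accepts only layered hypotheses. Trim $H$, place each state $u$ in layer $d(u)$, and record in the state the level, or ``closed'', of every register, as in Lemma~\ref{lem:nested}. This gives an equivalent layered automaton, which may be exponentially larger.

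\paragraph{Running \rnl: An Example}
Let $L$ consist of the words $\op\op\,\la^j y\,\cl\cl$, where $y=1$ for even $j$ and $y=2$ for odd $j$.

\textbf{Step 1.} Both $\eps$ and $\op$ have the outcome $(P,())$ at the root. The first hypothesis has one state and accepts nothing. Let the teacher return $c=\op\op1\cl\cl$. The run blocks at the name $1$, and only position $0$ is covered. Lemma~\ref{lem:cex} gives the pattern $\op$, which discovers a name on the word $\op$ and none on $\eps$. So $\op$ becomes an access word, with $\reg(\op)=(1)$.

\textbf{Step 2.} \textsc{Close} adds $\op\op$ and $\op\op1$. The extension $\op\op\la$ sifts to the leaf $\op\op$. Its tuple is $(2)$ while $\reg(\op\op)=(1)$, so the tree is not consistent. \textsc{Store} inserts the pattern $\la$, after which $\reg(\op\op)=(1,2)$ and $\reg(\op\op\la)=(2,1)$. The learner has found that $\la$ is a loop that swaps the two registers.

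\textbf{Step 3.} The second hypothesis still has no final state. Let the teacher return $c$ again. The pattern $\cl$ separates $\op\op1\cl$ from $\op\op1$, and \textsc{Close} then adds $c$. The third hypothesis has six states and is correct.

\section{Lower Bounds}\label{sec:lower}

Learners in this section are deterministic. We first show that the factor $n$ by which Corollary~\ref{cor:nested} exceeds the classical quadratic bound is necessary. The argument follows the adversary method used for finite automata in~\cite{BDGW}, with a hidden register added to each hidden transition.

\begin{theorem}\label{thm:opt}
Let $k,n\ge1$ and $m\ge6n+9$. Suppose that a learner, with hypotheses of any kind, learns every nominal regular language $L$ of depth $n$ with $m(L)\le m$ using at most $(k+n-1)m/6$ equivalence queries. Then in the worst case it asks at least $(k+n-1)\,n\,m^2/36$ membership queries, even if $b\le m$.
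\end{theorem}

For $k+n\ge7$, this covers all learners that ask at most $m$ equivalence queries.

\begin{proof}
Let $h=\lfloor m/2\rfloor-n-1\ge m/3$, and fix $\la\in\Sigma$. A \emph{slot} is a word $p=\op^{\,n}\la^i\beta$ with $0\le i<h$ and $\beta\in(\Sigma\setminus\{\la\})\cup[n]$. There are $K=(k+n-1)h$ slots. A \emph{candidate} is a pair $(j,y)$ with $0\le j<h$ and $y\in[n]$. For a map $f$ from slots to candidates, let
\[
 L_f=\{\,p\,\la^j\,\cl^{\,n}\mid p\text{ a slot},\ j\ge0\,\}\ \cup\ \{\,p\,\la^j y\,\cl^{\,n}\mid f(p)=(j,y)\,\}.
\]
This language is nominal regular of depth $n$. A sorted automaton for it uses $n$ states to allocate, and $h$ states to count $i$ while holding the names in order. On $\beta$ it keeps only $y$ and enters a chain of $h$ states that counts $j$ down. One state absorbs further letters $\la$, and $n+1$ states handle the closing brackets. The total is $2n+2h+2\le m$.

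The value $T(w)$ depends on $f$ only if $w=p\,\la^jy\,\cl^{\,d}$ for a slot $p$, a candidate $(j,y)$ and some $d\le n$. It is then determined by whether $f(p)=(j,y)$.

The teacher keeps a nonempty set of remaining candidates for each slot, initially all $hn$ of them. On a membership query about $p$ and $(j,y)$, it removes $(j,y)$ unless this is the only remaining candidate, and answers accordingly. On an equivalence query, it picks a slot $p$ with at least two remaining candidates, if there is one. It takes one of them, $(j,y)$, and returns the word $p\,\la^jy\,\cl^{\,n}$, whose length is at most $m$. If the hypothesis accepts this word, the teacher removes $(j,y)$. Otherwise it removes all other candidates of $p$. Once $f$ is determined, it answers truthfully, with a shortest counterexample if there is one of length at most $m$.

Up to that moment all answers are correct for every remaining $f$, and none is ``yes''. The equivalence queries affect at most $(k+n-1)m/6\le K/2$ slots. Each other slot needs $hn-1\ge hn/2$ membership queries. So at least $Khn/4\ge(k+n-1)nm^2/36$ membership queries are asked before $f$ is determined.
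\end{proof}

Next we show that both assumptions of Theorem~\ref{thm:main} are needed. The proof is in the style of Angluin's negative results~\cite{Ang90}: the teacher answers according to a language that no small hypothesis accepts.

\begin{theorem}\label{thm:need}
Let $\Sigma=\{\la,\lb\}$ and $\ell\ge1$. Consider a learner whose hypotheses are automata in the sense of Definition~\ref{def:aut}, sorted or not. In each of the following settings there are a target and a teacher for which the learner asks at least $2^\ell$ queries or submits a hypothesis with at least $2^\ell$ states.
\begin{enumerate}
\item The targets are the nominal regular languages with $m(L)\le7\ell+1$, and the teacher answers $0$ in place of $P$.
\item The teacher gives the answer $P$. The targets are the nominal regular languages of automata with at most $10\ell+2$ states and at most two readable registers per state.
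\end{enumerate}
The counterexamples given until then have length $O(\ell)$.
\end{theorem}

\begin{proof}
Identify $\{\la,\lb\}^\ell$ with $\mathbb F_2^\ell$, reading $\lb$ as $1$. For $z,z',e\in\mathbb F_2^\ell$, let
\[
  W(z,z',e)=\op^{\,2\ell}\,z\,z'\,y_1\cdots y_\ell\,\cl^{\,2\ell},
\]
where $y_j=2j-1$ if $e_j=0$ and $y_j=2j$ otherwise. For a matrix $A\in\mathbb F_2^{\ell\times\ell}$, let $L_A$ consist of all words $W(z,z',A(z+z'))$. A path of $7\ell+1$ states accepts $L_A$. When it reads $\lb$ at position $i$ of $z$ or $z'$, it swaps registers $2j-1$ and $2j$ for all $j$ with $A_{ji}=1$. It then reads registers $1,3,\dots,2\ell-1$ in turn. No state has two readable registers, so this automaton is sorted.

In the first setting, let $E=\emptyset$. In the second, let $E$ consist of all words $W(z,z',e)\,\la$. The targets are the languages $L_A\cup E$. They are finite and nested, hence nominal regular. In the second setting, let the automaton read either register of each pair and remember whether it has read an even-numbered one. This doubles its last $3\ell$ states, and one more state serves the final $\la$. In that setting the live words are the prefixes of $E$, whatever $A$ is.

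Let $C=\{W(z,z,0)\mid z\in\mathbb F_2^\ell\}\cup E$, which is contained in every target. The teacher answers membership queries according to $C$. Suppose that a hypothesis $H$ has fewer than $2^\ell$ states. If $H$ rejects a word of $C$, the teacher returns that word. Otherwise, two prefixes $\op^{\,2\ell}z$ and $\op^{\,2\ell}z'$ with $z\ne z'$ reach the same state of $H$. After the first, follow the remaining transitions of the accepting run on $W(z',z',0)$. This gives an accepted word of length $7\ell$ that begins with $\op^{\,2\ell}zz'$ and ends with $\cl$. It is not in $C$, and the teacher returns it.

Each answer concerns one word $w$, and it is correct for the target $L_A\cup E$ unless $w\in L_A\setminus C$. This requires $w=W(z,z',e)$ with $z\ne z'$ and $A(z+z')=e$. For a given $w$, it holds for at most a fraction $2^{-\ell}$ of the matrices. So after fewer than $2^\ell$ queries with small hypotheses, all answers are correct for some $A$, and none of them was ``yes''.
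\end{proof}

\section{Conclusions}

With the queries of~\cite{XT}, nominal regular languages with binders can be learned in time polynomial in the size of a smallest sorted automaton. This automaton is never larger than the layered one and can be superexponentially smaller. The same algorithm handles scopes that are not nested. By Theorems~\ref{thm:main} and~\ref{thm:need}, the answer $P$ makes the difference between polynomial and exponential time for learning these automata.

Some questions remain open. We have not shown that the term $nm\log b$ is necessary. Theorem~\ref{thm:need} concerns learners whose hypotheses are automata and says nothing about other representations. Finally, nested languages of unbounded depth require a stack, and we do not know whether our tests extend to automata that have one.

\end{document}
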